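# From Relative Smoothness to Relative Continuity: Online and Stochastic Convex Optimization Without Uniform Gradient Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative continuity and relative smoothness are the two standard substitutes for Lipschitz regularity. So far, only the first has yielded regret guarantees for general Bregman functions. We show that the second also gives $O(\sqrt T)$ regret, provided the gradients of the convex losses are bounded at one interior point, near which the Bregman function has a Lipschitz gradient. The proof averages the dilations of the Bregman function about that point. With respect to this average, relatively smooth losses satisfy a form of relative continuity.

Let $L$ be the smoothness constant, $G$ the one-point gradient bound, $R$ the Bregman radius of the domain, and $\kappa$ the normalized curvature of the Bregman function at the chosen point. For $G\le LR$, the optimal rate in the worst case over geometries is $\Theta\big(\min\{GR,\sqrt{LGR^3(2+\log\kappa)/T}\}\big)$, both for average regret and for stochastic optimization. For bounded Bregman functions, an adaptive method attains this rate up to lower-order terms without knowing $L$, $G$ or $T$. By contrast, mirror descent with the original Bregman function and nonincreasing step-sizes has linear worst-case regret.

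## 1. Introduction

Poisson likelihoods, optimal design criteria and market equilibrium programs are convex, but their gradients blow up near the boundary of the feasible set. Two conditions are commonly used for such problems, both stated in terms of a Bregman function $h$. Under *relative continuity* [14, 20], mirror descent converges at rate $O(1/\sqrt T)$. Under *relative smoothness* [3, 4, 15], it converges at rate $O(1/T)$. The AdaMir method of Antonakopoulos and Mertikopoulos [2] attains both rates, up to logarithms, without being told which condition holds.

The two conditions behave differently when the objective is sampled or changes over time. Relative continuity controls each step separately, so its guarantees survive [1, 14, 23]. The analysis under relative smoothness telescopes the differences $f(X_t)-f(X_{t+1})$, which requires a fixed $f$. Existing stochastic results therefore add further hypotheses. In [2, Theorem 4], for instance, the noise is uniformly bounded and the guarantee also involves the relative continuity constant.

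This raises a basic question: *is relative smoothness of the individual losses enough for learning?* The condition is unaffected by adding a linear function, so some normalization is needed. We bound the gradient of each loss at a single point $p$. Elsewhere, the gradients and their variance may be arbitrarily large.

**Our contributions.** The answer is positive, provided the algorithm changes its Bregman function. We assume that $\nabla h$ is Lipschitz near $p$, and we build a function $\hat h$ from $h$ and $p$ alone.

1. Every convex loss that is smooth relative to $h$ satisfies, once its linear part at $p$ is removed, a relative continuity inequality for $\hat h$ (Theorem 1).
2. With the one-point gradient bound, dual averaging with $\hat h$ has $O(\sqrt T)$ regret against every fixed comparator. Neither the domain nor $h$ has to be bounded (Theorem 2).
3. For bounded $h$, one adaptive method covers relatively smooth and relatively continuous losses, adversarial or stochastic. It retains the $O(1/T)$ rate for a fixed relatively smooth objective (Theorem 3).
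4. For bounded $h$ and $G\le LR$, we determine the worst-case online and stochastic rates up to universal constants, including their dependence on $\kappa$ (Theorem 4).
5. The change of Bregman function matters. For each $T$, there is a three-dimensional problem with constant parameters on which mirror descent with $h$ and nonincreasing steps, including AdaMir, has regret at least $(T-1)/2$ (Proposition 2).

**Related work.** For relatively smooth online losses, Eshraghi and Liang [7] bound the dynamic regret in terms of the variation of the losses and comparators. Such bounds need not be sublinear for arbitrary sequences. Tsai, Cheng and Li [21] obtain sublinear regret for losses that are also self-concordant, with applications to portfolios and quantum states. Jacobsen and Cutkosky [11] treat unbounded Euclidean problems whose gradients grow linearly. We know of no earlier sublinear bound for general relatively smooth losses.

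In the stochastic case, the results of [2, 9, 13] bound the noise along the trajectory. Dragomir, Even and Hendrikx [6] bound the noise at a solution, measured in the geometry of the iterates. Hendrikx [10] introduces a weaker notion of variance and controls a modified objective. Qiu, Mei and Zhang [17] impose a conditioning property on $h$. Our bounds concern the objective itself and involve no variance parameter or global conditioning of $h$.

The closest precursors of Theorem 1 are the Bregman cocoercivity inequality [6, Lemma 3] and the three-point estimate behind relative Lipschitzness [5]. They correspond to the endpoint $\delta=1$ of our inequality, whereas sublinear regret requires small $\delta$. The obstacle is that Bregman divergences are not homogeneous, which [6] handles through an extra assumption. Our remaining tools are classical: dual averaging [16], self-bounding arguments for smooth losses [19], doubling on an accumulated residual [8], and Assouad's method [22].

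## 2. Problem setup and preliminaries

**Bregman functions.** Let $\mathcal X\subseteq\mathbb R^d$ be convex. Passing to its affine hull if needed, we assume that it has nonempty interior. Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$.

Following [2], a *Bregman function* is a lower semicontinuous, 1-strongly convex function $h$ whose subdifferential has a continuous selection $\nabla h$ on $\mathcal X_\circ=\operatorname{dom}\partial h$. We take $\operatorname{dom}h=\mathcal X$. For a convex $f:\mathcal X\to\mathbb R$ with a subgradient selection $\nabla f$ on $\mathcal X_\circ$, write
$$D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle,\qquad D=D_h .$$
Such an $f$ is *relatively smooth* if $\nabla f$ is continuous and
$$D_f(y,x)\le L\,D(y,x)\qquad(x\in\mathcal X_\circ,\ y\in\mathcal X).\tag{RS}$$
It is *relatively continuous* if
$$\langle\nabla f(x),x-y\rangle\le G\sqrt{2D(y,x)}\qquad(x\in\mathcal X_\circ,\ y\in\mathcal X).\tag{RC}$$

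We fix an interior *base point* $p$ near which $\nabla h$ is Lipschitz, and write
$$x_s=p+s(x-p),\qquad 0\le s\le1.$$

**Problem statement.** In round $t$, the learner picks $X_t\in\mathcal X_\circ$, incurs a convex loss $f_t(X_t)$, and observes $g_t=\nabla f_t(X_t)$. The regret against $u\in\mathcal X$ is
$$\operatorname{Reg}_T(u)=\sum_{t=1}^T\,[f_t(X_t)-f_t(u)].$$
In the stochastic problem, the $f_t$ are i.i.d. with mean $f$. The average $\bar X_T$ of the iterates then satisfies
$$\mathbb E f(\bar X_T)-f(u)\le\mathbb E\operatorname{Reg}_T(u)/T.\tag{1}$$

**The loss model.** Our main interest is the class
$$f_t\text{ satisfies (RS)}\quad\text{and}\quad\|\nabla f_t(p)\|_*\le G.\tag{M}$$
The upper bounds hold for a larger class, which also contains the relatively continuous losses.

**Assumption 1.** Each loss splits as $f_t=\phi_t+\psi_t$, with $\nabla f_t=\nabla\phi_t+\nabla\psi_t$. Here $\phi_t$ satisfies (RS) with $\nabla\phi_t(p)=0$, and $\psi_t$ satisfies (RC). The constants are $L\ge0$ and $G>0$, and the learner does not know the splitting.

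Condition (M) implies Assumption 1: take $\psi_t=\langle\nabla f_t(p),\cdot\,\rangle$ and use strong convexity.

For some results we also quantify the size of the geometry.

**Assumption 2.** There are $R>0$ and $\kappa\ge1$ such that, for all $x\in\mathcal X$ and $s\in[0,1]$,
$$D(x,p)\le R^2/2,\qquad D(x_s,p)\le\kappa s^2R^2/2 .$$

In this case we set $K=2+\log\kappa$ and $\Omega=KR^2/2$. If the first inequality holds, the second holds for some finite $\kappa$, because $\nabla h$ is Lipschitz near $p$.

## 3. From relative smoothness to relative continuity

### 3.1. The dilated Bregman function

The vector $\nabla f(x)-\nabla f(p)$ accumulates curvature along the whole segment $[p,x]$. A mirror step at $x$ only sees the curvature of $h$ near $x$, which may be much smaller. The following construction carries the curvature of the segment to its endpoint.

**Definition 1.** The *dilation* of $h$ about $p$ is
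$$\hat h(x)=D(x,p)+\int_0^1D(x_s,p)\,\frac{ds}{s^2}.\tag{2}$$

**Lemma 1.** *The function $\hat h$ is a Bregman function on $\mathcal X$, with $\operatorname{dom}\partial\hat h=\mathcal X_\circ$ and $\min\hat h=\hat h(p)=0$. Its divergence is*
$$\hat D(y,x)=D(y,x)+\int_0^1D(y_s,x_s)\,\frac{ds}{s^2}.$$
*Under Assumption 2, $\hat h\le\Omega$ on $\mathcal X$.*

If $h$ is separable, so is $\hat h$. Three standard cases are as follows.

- **Polynomial growth.** Let $h(x)=\frac12\|x\|_2^2+\frac1k\|x\|_2^k$ with $k\ge2$ and $p=0$. Then $\hat h(x)=\|x\|_2^2+\frac1{k-1}\|x\|_2^k$. This covers convex $C^2$ losses on $\mathbb R^d$ with $\|\nabla^2f(x)\|\le L(1+\|x\|_2^{k-2})$.
- **Log-barrier.** On the relatively open simplex with $p$ its barycenter, the integral in (2) equals $d\sum_ix_i\log(dx_i)$. Dilation thus adds an entropy term to the barrier.
- **Entropy.** On the simplex with $p$ its barycenter, we may take $R^2=2\log d$ and $\kappa=d/\log d$. Hence $\Omega=O(\log^2d)$.

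### 3.2. The main inequality

**Theorem 1.** *Let $f$ be convex and satisfy (RS). For all $x\in\mathcal X_\circ$, $y\in\mathcal X$ and $\delta\in(0,1)$,*
$$\langle\nabla f(x)-\nabla f(p),\,x-y\rangle\le\delta\,\langle\nabla f(x)-\nabla f(p),\,x-p\rangle+\frac L\delta\,\hat D(y,x).\tag{3}$$

To compare (3) with (RC), put $\Delta(x)=D(x,p)+D(p,x)$. The inner product on the right is at most $L\Delta(x)$. Optimizing over $\delta$ gives
$$\langle\nabla f(x)-\nabla f(p),x-y\rangle\le 2L\sqrt{\Delta(x)\,\hat D(y,x)}\qquad\text{whenever }\hat D(y,x)\le\Delta(x).$$
This is a local form of relative continuity for $\hat h$. Its constant may blow up at the boundary. We therefore keep the form (3), whose first term can be charged to the regret against $p$.

**Lemma 2.** *Let $f_t$ satisfy Assumption 1. Take $\lambda>0$ with $\lambda\ge4L$, and set $\delta=2L/\lambda$ and $g=\nabla f_t(x)$. Then, for all $x\in\mathcal X_\circ$ and $y\in\mathcal X$,*
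$$\langle g,x-y\rangle-\lambda\hat D(y,x)\le\delta\langle g,x-p\rangle+\delta G\sqrt{2D(x,p)}+\frac{G^2}\lambda.\tag{4}$$

The proofs for this section are in Appendix A.

## 4. Dilated mirror descent

### 4.1. The update

We use the dual averaging form of mirror descent, with positive, nondecreasing inverse step-sizes $\lambda_t$:
$$X_t=\operatorname*{arg\,min}_{x\in\mathcal X}\Big\{\sum_{j<t}\langle g_j,x\rangle+\lambda_t\hat h(x)\Big\}.\tag{DMD}$$
In particular, $X_1=p$. Each round uses one gradient and one evaluation of the mirror map of $\hat h$.

### 4.2. The adaptive step-size

As in [2], the step-size is driven by a Bregman residual. Ours is
$$\rho_t=\langle g_t,X_t-X_{t+1}\rangle-\lambda_t\hat D(X_{t+1},X_t).$$
Under Assumption 2, the *adaptive method* starts from any $\lambda=\lambda_0>0$ and repeats the following epoch.

1. Run (DMD) from $p$, with an empty gradient sum and constant parameter $\lambda$.
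2. As soon as the residuals of the epoch sum to more than $\lambda\Omega$, double $\lambda$ and start a new epoch.

The number $\Omega$ depends only on the geometry. The method uses no information about $L$, $G$ or $T$.

## 5. Online analysis and results

Our first guarantee does not require a bounded domain or a bounded Bregman function.

**Theorem 2.** *Under Assumption 1, run (DMD) with $\lambda_t=4L+\lambda\sqrt t$, where $\lambda>0$.*

*(a) For all $T$ and all $u\in\mathcal X$,*
$$\operatorname{Reg}_T(u)\le(4L+\lambda\sqrt T)\,\hat h(u)+\frac{4G^2}\lambda\Big(1+\frac{4L^2}{\lambda^2}\Big)\sqrt T .$$

*(b) If Assumption 2 also holds and $\lambda=2\sqrt{(G^2+2LGR)/\Omega}$, then*
$$\operatorname{Reg}_T(u)\le4L\Omega+4\sqrt{\Omega\,(G^2+2LGR)\,T}.$$

The adaptive method removes the tuning. It also improves automatically when the relatively smooth part of the loss does not change. Below, $\log_2^+a=\max\{0,\log_2a\}$.

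**Theorem 3.** *Suppose that Assumption 2 holds and that $\sup f_t-\inf f_t\le V$ for all $t$. For all $T$ and $u$, the adaptive method satisfies*
$$\operatorname{Reg}_T(u)\le4\Omega\max\{\lambda_0,2\Lambda\}+V\big\lceil\log_2^+(\Lambda/\lambda_0)\big\rceil$$
*in each of the following cases.*

*(a) Assumption 1 holds, and*
$$\Lambda=\max\Big\{4L,\ \sqrt{2(G^2+2LGR)T/\Omega}\Big\}.$$

*(b) $f_t=\phi+\psi_t$, where $\phi$ is a fixed function satisfying (RS), each $\psi_t$ satisfies (RC) with $G\ge0$, and*
$$\Lambda=\max\Big\{2L,\ 2\big(\phi(p)-\inf\phi\big)/\Omega,\ G\sqrt{2T/\Omega}\Big\}.$$

The method does not need to know $V$. In the class (M), one may take $V=LR^2/2+2GR$.

The parameter $\kappa$ disappears if the gradient bound holds on a contracted copy of the domain.

**Proposition 1.** *Let $s_0\in(0,1)$. Suppose that each $f_t$ satisfies (RS), and that $\|\nabla f_t(x_s)\|_*\le G$ for all $x\in\mathcal X$ and $s\le s_0$. Restrict the integral in (2) to $[s_0,1]$. Then Theorems 2 and 3(a) hold with $K=1+\log(1/s_0)$. Wherever Assumption 2 was used, only its first inequality is needed.*

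For example, suppose that $\mathcal X$ is a norm ball of radius $r$ centered at $p$, and that the losses have oscillation at most $V$. Convexity allows $s_0=1/2$ and $G=2V/r$, so $K<2$ for every bounded Bregman function.

These results are proved in Appendix B. The next one shows what happens without dilation.

**Proposition 2.** *For every $T$, there is a geometry $(\mathcal X,h,p)$ in Euclidean $\mathbb R^3$ that satisfies Assumption 2 with $R=8$ and $\kappa=1$ and has the following property. Consider mirror descent,*
$$X_1=p,\qquad X_{t+1}=\operatorname*{arg\,min}_{x\in\mathcal X}\{\gamma_t\langle g_t,x\rangle+D(x,X_t)\},$$
*with any deterministic rule for nonincreasing step-sizes that selects $\gamma_t$ before seeing $g_t$. Then some losses in (M), with $L=1$ and $G=2$, force regret at least $(T-1)/2$.*

On the same problems, Theorem 2(b) gives $O(\sqrt T)$ regret with an absolute constant.

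## 6. Stochastic analysis and optimality

By (1), all our regret bounds give stochastic convergence rates. In particular, Theorem 3(b) covers the oracle $g_t=\nabla f(X_t)+U_t$ of [2], where $U_t$ has zero conditional mean and $\|U_t\|_*\le\sigma$. Taking $\phi=f$ and $\psi_t=\langle U_t,\cdot\,\rangle$ gives
$$\mathbb Ef(\bar X_T)-\inf f=O\big(1/T+\sigma/\sqrt T\big)$$
under (RS) and Assumption 2. Relative continuity of $f$ is not required.

For the class (M), we can identify the optimal rate.

**Theorem 4.** *Let $0<G\le LR$, $\kappa\ge1$ and $T\ge1$, and set*
$$r_T=\min\Big\{GR,\ \sqrt{LGR^3(2+\log\kappa)/T}\Big\}.$$

*(a) In every geometry satisfying Assumption 2, a deterministic first-order method has regret at most $7Tr_T$ against all losses in (M). Its stochastic error is at most $7r_T$.*

*(b) There is a geometry satisfying Assumption 2, for the Euclidean norm in dimension $\lceil KLR/G\rceil+1$, in which every estimator based on $T$ samples has expected error at least $c\,r_T$ for some distribution on (M). Here $c>0$ is universal, and the estimator may be randomized and may see the sampled functions in full. Consequently, every online method has worst-case expected regret at least $c\,Tr_T$ in this geometry.*

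Thus the factor $\log\kappa$ introduced by dilation reflects a real difficulty of the problem. The lower bound uses a cone with $p$ near its tip. A loss gains a small transversal slope at each of the roughly $\log\kappa$ scales between $p$ and the far face. On that face, the slopes add up to a linear problem over a cube of dimension about $KLR/G$. The details are in Appendix C.

## 7. Concluding remarks

With a one-point normalization, relatively smooth losses can be learned at the $O(1/\sqrt T)$ rate familiar from relative continuity. However, the Bregman function that certifies smoothness may be unsuitable for the algorithm, while its dilation always works.

Several questions remain. Our lower bound is a worst case over geometries and covers $G\le LR$, so particular Bregman functions may admit better rates. The adaptive method requires $h$ to be bounded. Finally, we have counted gradient queries only, and for nonseparable $h$ the mirror map of $\hat h$ may cost more than that of $h$.

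## Appendix A. Properties of the dilation

**Proof of Lemma 1.** Since $\nabla h$ is Lipschitz near $p$, we have $D(x_s,p)=O(s^2)$ as $s\to0$. Convexity gives $D(x_s,p)\le sD(x,p)$. Hence the integral in (2) is finite on $\mathcal X$. It is convex in $x$, and lower semicontinuous by Fatou's lemma. So $\hat h$ is lower semicontinuous and 1-strongly convex, with minimum $\hat h(p)=0$.

For $x\in\mathcal X_\circ$, the segment $[p,x]$ lies in $\mathcal X_\circ$. Define
$$\nabla\hat h(x)=\nabla h(x)-\nabla h(p)+\int_0^1[\nabla h(x_s)-\nabla h(p)]\,\frac{ds}s .$$
This map is continuous by dominated convergence. Substitution gives the stated formula for $\hat D$. That formula is nonnegative, so $\nabla\hat h(x)$ is a subgradient. The sum rule for subdifferentials gives the reverse inclusion $\operatorname{dom}\partial\hat h\subseteq\mathcal X_\circ$.

Finally, Assumption 2 yields
$$\hat h(x)\le\frac{R^2}2\Big(1+\int_0^1\min\{\kappa s^2,s\}\frac{ds}{s^2}\Big)=\frac{R^2}2(2+\log\kappa).\qquad\square$$

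**Proof of Theorem 1.** Put $q=1-\delta$ and define the continuous functions
$$a(s)=\langle\nabla f(x_s),x-y\rangle,\qquad m(s)=\langle\nabla f(x_s),x-p\rangle,\qquad W=a-\delta m .$$
By convexity, $m$ is nondecreasing. We must show that $W(1)-W(0)\le L\hat D(y,x)/\delta$.

*Step 1: nearby scales.* For $0<r\le s\le1$, the three-point identity reads
$$D_f(y_s,x_s)=D_f(y_s,x_r)+D_f(x_r,x_s)+\langle\nabla f(x_r)-\nabla f(x_s),\,y_s-x_r\rangle .$$
The first two terms on the right are nonnegative. Also, $y_s-x_r=-s(x-y)+(s-r)(x-p)$. Therefore (RS) gives
$$L\,D(y_s,x_s)\ge s\,[a(s)-a(r)]-(s-r)\,[m(s)-m(r)].$$
If $r\ge qs$, then $s-r\le\delta s$. Since $m(s)\ge m(r)$, we obtain
$$W(s)-W(r)\le\frac Ls\,D(y_s,x_s)\qquad(qs\le r\le s).\tag{5}$$

*Step 2: summing over scales.* Fix $s_0\in(0,1)$. Take $r=qs$ in (5) and integrate against $ds/s$ over $[s_0,1]$. This measure is invariant under scaling, so the left side telescopes:
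$$\int_q^1W(s)\frac{ds}s-\int_{qs_0}^{s_0}W(s)\frac{ds}s\le L\int_{s_0}^1D(y_s,x_s)\frac{ds}{s^2}.$$
Both intervals on the left have mass $\log(1/q)\ge\delta$. Moreover, (5) with $s=1$ shows that $W\ge W(1)-LD(y,x)$ on $[q,1]$. Dividing by $\log(1/q)$ gives
$$W(1)\le\max_{0\le s\le s_0}W(s)+\frac L\delta\Big[D(y,x)+\int_{s_0}^1D(y_s,x_s)\frac{ds}{s^2}\Big].\tag{6}$$
Letting $s_0\to0$ proves (3). $\square$

**Proof of Lemma 2.** Apply Theorem 1 to $\phi_t$. Since $\nabla\phi_t(p)=0$,
$$\langle\nabla\phi_t(x),x-y\rangle\le\delta\langle\nabla\phi_t(x),x-p\rangle+\tfrac\lambda2\hat D(y,x).$$
This is trivial if $L=0$, since then $\nabla\phi_t=0$. By (RC), $D\le\hat D$ and Young's inequality,
$$\langle\nabla\psi_t(x),x-y\rangle\le\tfrac\lambda2\hat D(y,x)+G^2/\lambda .$$
Finally, convexity and (RC) at $p$ give
$$\langle\nabla\psi_t(x),p-x\rangle\le\psi_t(p)-\psi_t(x)\le G\sqrt{2D(x,p)}.$$
Hence $\langle\nabla\phi_t(x),x-p\rangle\le\langle g,x-p\rangle+G\sqrt{2D(x,p)}$. Combining these estimates proves (4). $\square$

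## Appendix B. Regret analysis

Write $\operatorname{Lin}_n(u)=\sum_{t\le n}\langle g_t,X_t-u\rangle$. By convexity, $\operatorname{Reg}_n(u)\le\operatorname{Lin}_n(u)$.

We first recall the dual averaging estimate. Let $F_t$ be the objective in (DMD). First-order optimality [2, Lemma A.1] gives $F_t(y)\ge F_t(X_t)+\lambda_t\hat D(y,X_t)$ for all $y\in\mathcal X$. Consequently,
$$\min F_{t+1}\ge\min F_t+\langle g_t,X_t\rangle-\rho_t+(\lambda_{t+1}-\lambda_t)\,\hat h(X_{t+1}).$$
The first $n$ rounds do not depend on $\lambda_{n+1}$, so in bounding $\operatorname{Lin}_n$ we may set $\lambda_{n+1}=\lambda_n$. Summing, and using $\min F_1=0$ and $\min F_{n+1}\le F_{n+1}(u)$, gives
$$\operatorname{Lin}_n(u)\le\lambda_n\hat h(u)+\sum_{t=1}^n\rho_t-\sum_{t=2}^n(\lambda_t-\lambda_{t-1})\,\hat h(X_t).\tag{7}$$

**Proof of Theorem 2.** Let $\delta_t=2L/\lambda_t$. This sequence is nonincreasing, and $\delta_t\le\min\{1/2,\,2L/(\lambda\sqrt t)\}$. We claim that
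$$\operatorname{Lin}_n(u)\le\lambda_n\hat h(u)+\sum_{t\le n}\delta_t\langle g_t,X_t-p\rangle+2A\sqrt n,\tag{8}$$
where $A=G^2/\lambda+4L^2G^2/\lambda^3$ in case (a), and $A=(G^2+2LGR)/\lambda$ in case (b).

To see this, bound each $\rho_t$ in (7) by (4). In case (a), use $\hat h\ge D(\cdot,p)$ and $\lambda_t-\lambda_{t-1}\ge\lambda/(2\sqrt t)$. For $t\ge2$, Young's inequality gives
$$\delta_tG\sqrt{2D(X_t,p)}-(\lambda_t-\lambda_{t-1})\hat h(X_t)\le\frac{\delta_t^2G^2\sqrt t}\lambda\le\frac{4L^2G^2}{\lambda^3\sqrt t}.$$
For $t=1$, we have $D(X_1,p)=0$. In case (b), use $\sqrt{2D(X_t,p)}\le R$ and drop the last sum in (7). In both cases, (8) follows from $\sum_{t\le n}t^{-1/2}\le2\sqrt n$.

Now let $M=\max_{0\le n\le T}\operatorname{Lin}_n(p)\ge0$. For $n\le T$, summation by parts gives
$$\sum_{t\le n}\delta_t\langle g_t,X_t-p\rangle\le\delta_1M\le M/2 .$$
Taking $u=p$ in (8) yields $M\le M/2+2A\sqrt T$, so $M\le4A\sqrt T$. Substituting back,
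$$\operatorname{Lin}_T(u)\le\lambda_T\hat h(u)+4A\sqrt T .$$
This is (a). Using $\hat h\le\Omega$ and the stated value of $\lambda$ gives (b). $\square$

**Proof of Theorem 3.** We first show that an epoch can terminate within the first $T$ rounds only if its parameter satisfies $\lambda<\Lambda$. Let $S>\lambda\Omega$ be the sum of its residuals at termination.

In case (a), suppose that $\lambda\ge4L$. By (7), the linearized regret of the epoch against $p$ is at most $S$. Summing (4) over the epoch therefore gives
$$S\le S/2+T(G^2+2LGR)/\lambda .$$
Together with $S>\lambda\Omega$, this implies $\lambda^2<2T(G^2+2LGR)/\Omega$.

In case (b), suppose that $\lambda\ge2L$. Here $X_{t+1}$ denotes the (DMD) update before any restart. By (RS),
$$\langle\nabla\phi(X_t),X_t-X_{t+1}\rangle\le\phi(X_t)-\phi(X_{t+1})+LD(X_{t+1},X_t).$$
Treating $\psi_t$ as in Lemma 2 gives $\rho_t\le\phi(X_t)-\phi(X_{t+1})+G^2/\lambda$. Hence
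$$\lambda\Omega<\phi(p)-\inf\phi+TG^2/\lambda,$$
which again implies $\lambda<\Lambda$.

It follows that at most $\lceil\log_2^+(\Lambda/\lambda_0)\rceil$ epochs terminate. The parameters of all epochs sum to at most $2\max\{\lambda_0,2\Lambda\}$. Each terminating round contributes at most $V$ to the regret. The other rounds of an epoch have residuals summing to at most $\lambda\Omega$, so by (7) they contribute at most $2\lambda\Omega$. Summing over epochs proves the theorem. $\square$

**Proof of Proposition 1.** The proof of Lemma 1 applies to the truncated function and gives $\hat h(x)\le(1+\log(1/s_0))D(x,p)$. Its divergence is the bracket in (6). For $s\le s_0$, the hypothesis and strong convexity give
$$W(s)\le G\|x-y\|+\delta G\|x-p\|\le G\sqrt{2\hat D(y,x)}+\delta G\sqrt{2D(x,p)}.$$
Thus (6), with $\delta=2L/\lambda$, yields (4) by Young's inequality. If $L=0$, the loss is affine and (4) is immediate. The proofs of Theorems 2 and 3(a) use Assumption 1 only through (4), so they apply unchanged. $\square$

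## Appendix C. Lower bounds and optimality

### C.1. Proof of Proposition 2

Let $\varepsilon=1/(4T)$. Use coordinates $x=(z,\sqrt\varepsilon\,v,w)$ with $(z,v,w)\in[-1,4]\times[-1,1]^2$, and take $p=0$. Let $\chi(s)$ equal $0$ for $s\le0$, $s^2/2$ for $0\le s\le1$, and $s-1/2$ for $s\ge1$. Define
$$h=\tfrac12\|x\|_2^2+\chi(z+v)+\chi(z-v),\qquad f^\pm=\chi(z\pm v)-2z,\qquad f^0=-w .$$
Since $\chi(s)\le s^2/2$, we have $D(x_s,p)=h(sx)\le26s^2$. So Assumption 2 holds with $R=8$ and $\kappa=1$. All three losses belong to (M) with $L=1$ and $G=2$. Let $u$ be the point $(z,v,w)=(4,0,1)$.

While $\gamma_t>2\varepsilon$, the adversary plays $f^\pm$ with the sign of $v_t$. Since $\chi(s)\ge s-1/2$, the regret in such a round is at least $4-z_t+|v_t|\ge0$.

Consider two consecutive rounds $t,t+1$ of this phase. If $z_t<2$ or $z_{t+1}<2$, one of them costs at least $2$. Otherwise, the derivative in $v$ of the proximal objective at $X_{t+1}$ is $\pm\gamma_t+\varepsilon(v_{t+1}-v_t)$. This is nonzero, so $|v_{t+1}|=1$. In either case, the two rounds cost at least $1$.

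Once $\gamma_t\le2\varepsilon$, the adversary plays $f^0$. The coordinate $w$ has remained zero until then, and it now increases by at most $2\varepsilon$ per round. Thus $w_t\le1/2$, and each remaining round costs at least $1/2$. Altogether, $\operatorname{Reg}_T(u)\ge(T-1)/2$. $\square$

The gradients of $f^+$ and $f^-$ differ by $4\sqrt T$ in norm on $\{z\ge2\}$, and this region contains the minimizers of their average. So the parameters of (M) do not control the gradient variance, even at a solution.

### C.2. Proof of Theorem 4

**Part (a).** If $KLR\ge GT$, then $r_T=GR$, and always playing $p$ has regret at most $GRT$. Otherwise, $KLR^2\le\sqrt{KLGR^3T}=Tr_T$. Since $G\le LR$, Theorem 2(b) then gives
$$\operatorname{Reg}_T(u)\le2KLR^2+4\sqrt{\tfrac32KLGR^3T}\le7Tr_T .$$
The stochastic claim follows from (1).

**Part (b).** Set $\varepsilon=e^{-K}$ and $N=\lceil KLR/G\rceil$, so that $2\le K\le N\le2KLR/G$.

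*Step 1: functions on a cone.* Consider the set
$$\mathcal C=\{(z,v)\in\mathbb R\times\mathbb R^N:\ \varepsilon/2\le z\le1,\ |v_i|\le z\text{ for all }i\},$$
with interior base point $(\varepsilon,0)$. Define
$$E(z)=z\log\frac z\varepsilon-z+\varepsilon,\qquad\alpha(z)=\log\frac z\varepsilon-z+\varepsilon,\qquad\beta(z)=\frac{(1-z)^2}z .$$
For $1\le i\le N$ and $\xi\in\{-1,1\}$, let
$$Q_i=\beta(z)v_i^2+3(z-\varepsilon)^2,\qquad H=E+\sum_{i=1}^NQ_i,\qquad\phi_{i,\xi}=E+Q_i+\frac\xi4\,v_i\,\alpha(z).$$
These functions are smooth near $\mathcal C$. Both $H$ and $\phi_{i,\xi}$ vanish at the base point, together with their gradients.

We claim that
$$0\preceq\nabla^2\phi_{i,\xi}\preceq2\nabla^2H\quad\text{on }\mathcal C.\tag{9}$$
By continuity, it suffices to consider $z<1$. Fix a direction with components $a$ in $z$ and $b$ in $v_i$. Let $\partial^2$ denote the second derivative in this direction, and put
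$$\tilde b=b-\frac{1+z}{z(1-z)}\,v_i\,a .$$
Direct differentiation gives $\partial^2E=a^2/z$ and
$$\partial^2Q_i=2\beta\tilde b^2+\Big(6-\frac{(4+2z)v_i^2}{z^2}\Big)a^2,\qquad\partial^2(v_i\alpha)=\frac{2(1-z)}z\,a\tilde b+\frac{1+2z}{z^2}\,v_ia^2 .$$
Since $|v_i|\le z\le1$, we obtain $\partial^2Q_i\ge2\beta\tilde b^2\ge0$ and
$$|\partial^2(v_i\alpha)|\le\beta\tilde b^2+4a^2/z\le4\,\partial^2(E+Q_i).$$
This proves (9).

*Step 2: size of $H$.* On $\mathcal C$ we have $E\le K$ and $Q_i\le4$, so $H\le5N$.

Now contract a point of $\mathcal C$ toward the base point by a factor $s$. At the contracted point, $z\ge\varepsilon/2$ and $1/\varepsilon>3$ give $E\le s^2/\varepsilon$ and $Q_i\le3s^2/\varepsilon$. Since $1/\varepsilon=e^2\kappa$, the value of $H$ there is at most $4e^2N\kappa s^2\le30N\kappa s^2$.

*Step 3: normalization.* Let $\mathcal X$ be the image of $\mathcal C$ under the map $x=\frac R2(z,v/\sqrt N)$, and let $p$ be the image of the base point. Then $\|x-p\|_2^2\le R^2/2$ on $\mathcal X$. Define
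$$h=\frac12\|x-p\|_2^2+\frac{R^2}{120N}\,H,\qquad f_{i,\xi}=\mu\,(\phi_{i,\xi}-5Kz),\qquad\mu=\frac{GR}{480K}.$$
The function $h$ is a Bregman function with $D(\cdot,p)=h$. By Step 2, it satisfies Assumption 2.

Since $2\mu\le LR^2/(120N)$, inequality (9) shows that each $f_{i,\xi}$ is convex and satisfies (RS). Also, $\|\nabla f_{i,\xi}(p)\|_2=10K\mu/R\le G$. Hence all these losses belong to (M).

*Step 4: reduction to a cube.* Because $\beta'\le0$ and $K\ge2$,
$$\partial_z\phi_{i,\xi}\le K+6+\tfrac14\le5K .$$
So replacing $(z,v)$ by $(1,v)$ never increases any loss. On the face $z=1$, we have $\beta=0$, and the losses are linear:
$$f_{i,\xi}(1,v)=\mathrm{const}+B\,\xi v_i,\qquad v\in[-1,1]^N,\qquad B=\frac{\mu\,\alpha(1)}4\ge\frac{GR}{3840}.$$
The constant does not depend on $(i,\xi)$, and we used $\alpha(1)\ge K-1\ge K/2$.

*Step 5: testing.* Let $\tau=\frac14\min\{1,\sqrt{N/T}\}$, and draw $\theta$ uniformly from $\{-1,1\}^N$. Given $\theta$, each sample picks $i$ uniformly and then a sign $\xi$ with mean $\tau\theta_i$. By Step 4, the mean loss is minimized at $(1,-\theta)$. An estimate $(\hat z,\hat v)$ has excess loss at least
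$$\frac{B\tau}N\sum_{i=1}^N(1+\theta_i\hat v_i).$$

If two values of $\theta$ differ in one coordinate, the Kullback–Leibler divergence between their laws for $T$ samples is
$$\frac TN\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{8T\tau^2}{3N}\le\frac16 .$$
By Pinsker's inequality, their total variation distance is less than $1/2$. Since $|\hat v_i|\le1$, it follows that $\mathbb E[\theta_i\hat v_i]\ge-1/2$ for each $i$.

The expected excess loss, averaged over $\theta$, is therefore at least
$$\frac{B\tau}2\ge\frac{GR}{30720}\min\Big\{1,\sqrt{\frac{KLR}{GT}}\Big\}=\frac{r_T}{30720}.$$
Some fixed $\theta$ gives at least this value. The online lower bound follows from (1). $\square$
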